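# Admissible Embeddings of Asymmetric Networks Are Averages of Hierarchical Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axioms of value and transformation were designed for methods that turn directed dissimilarities into ultrametrics, yet neither axiom mentions the strong triangle inequality. This paper asks which methods satisfy them when the output need only be a configuration of points in Euclidean space or in $L_p$. For every finite $p$, the output distances must lie between the nonreciprocal and reciprocal ultrametrics, and on symmetric networks they must be those of single linkage. For $1\le p\le2$ we obtain a complete classification. In particular, the scale preserving admissible embeddings are exactly the $p$-means of scale preserving admissible hierarchical clustering methods, and the mixing distribution is unique. This description fails for every $p>2$. We also give the sharp bound for embeddings with distortion, and show that a randomized clustering method obeying the axioms in stochastic order is a lottery over deterministic admissible methods.

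## 1 Introduction

A network of dissimilarities is commonly summarized either by a dendrogram or by a configuration of points in a vector space. The first kind of summary has a well developed axiomatic theory. After the impossibility theorem of Kleinberg (2002), Carlsson and Mémoli (2010) characterized single linkage on finite metric spaces. Carlsson, Mémoli, Ribeiro and Segarra (2016a) then treated asymmetric networks by means of two requirements, which informally read as follows.

> *(A1) Axiom of Value.* On a network with two nodes, the output distance is the larger of the two dissimilarities.
>
> *(A2) Axiom of Transformation.* A map between networks that increases no dissimilarity increases no output distance.

They proved that every hierarchical clustering method obeying both lies between nonreciprocal and reciprocal clustering. Subsequent work constructed intermediate methods (Carlsson et al. 2016b; Mémoli and Pinto 2020) and characterized the robust ones (Carlsson et al. 2021).

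Less is known about other output geometries. The closest result is due to Culbertson, Guralnik and Stiller (2018). They show that, on symmetric data, no method satisfying (A2) is a projection onto the $\ell_1$ metrics or onto the tree metrics, where a projection is idempotent and increases no dissimilarity. Shiebler (2020) studies manifold learning under versions of (A2), applied to the objective function rather than to the resulting distances. Neither work determines which embeddings the axioms allow.

That is the question addressed here. The proofs of the known upper bounds end by applying the strong triangle inequality along a chain, so they say nothing about embeddings. Some hypothesis on the output is needed, because the shortest path metric satisfies both axioms and violates the bounds. One might expect Euclidean geometry to leave room for methods that are sensitive to the length of a chain. We show that it leaves none, and that dendrograms can be recovered from the axioms instead of being assumed.

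Sections 2 and 3 fix notation and state the axioms for arbitrary output distances. Section 4 proves a chaining principle that replaces the strong triangle inequality. It applies to every method whose outputs cannot realize all bipartite patterns of two distances, and in particular to embeddings in $L_p$ with $p<\infty$. Section 5 deduces the extremal and uniqueness theorems of Carlsson et al. (2016a) for all such methods, and strengthens the result of Culbertson et al. to a classification.

The main results are in Section 6. A method with outputs of negative type satisfies (A2) exactly when it is an integral of flat clustering methods, and the integral is unique. Under the Axiom of Value and scale preservation, it is a unique average of admissible hierarchical clustering methods. These are therefore the extreme points of the set of admissible embeddings. Section 7 treats distortion and randomization, and Section 8 concludes. The longer proofs are collected in the Appendix (Section 9).

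## 2 Preliminaries

A *network* $N=(X,A)$ is a finite nonempty set with a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. We write $\lambda N=(X,\lambda A)$ and $\operatorname{sep}(N)=\min_{x\ne x'}A(x,x')$. The network $\Delta(\alpha,\beta)$ has nodes $0,1$, with $A(0,1)=\alpha$ and $A(1,0)=\beta$. A map $\phi:(X,A)\to(Y,B)$ is *dissimilarity reducing* if $B(\phi(x),\phi(x'))\le A(x,x')$ for all $x,x'$.

Let $A^*(x,x')$ be the minimum of $\max_iA(x_{i-1},x_i)$ over all chains $x=x_0,\dots,x_l=x'$. Let $\bar A$ and $\hat A$ be the entrywise maximum and minimum of $A$ and its transpose. The *reciprocal*, *unilateral* and *nonreciprocal* ultrametrics are

$$u^{\mathrm R}=\bar A^*,\qquad u^{\mathrm U}=\hat A^*,\qquad u^{\mathrm{NR}}(x,x')=\max\big(A^*(x,x'),A^*(x',x)\big).$$

On symmetric networks all three equal the single linkage ultrametric $u^{\mathrm{SL}}$.

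### 2.1 Embeddings as distances

A *distance method* $\rho$ assigns to every network $N=(X,A)$ a symmetric function $\rho_N:X\times X\to[0,\infty)$ that vanishes on the diagonal. No triangle inequality is assumed. We consider three classes.

- A *hierarchical clustering method* $H$ is a distance method whose outputs, written $u^H$, are ultrametrics.
- An *$L_p$ method* has outputs $\rho_N(x,x')=\|f(x)-f(x')\|_p$ for some $f:X\to L_p[0,1]$ depending on $N$. The case $p=2$ is that of Euclidean embeddings.
- A method is of *negative type* if its outputs are squared Euclidean distances.

We use the following standard facts (Schoenberg 1938; Deza and Laurent 1997). Negative type is equivalent to

$$\sum_{i,j}c_ic_j\,\rho_N(x_i,x_j)\le0\qquad\text{for all nodes }x_i\text{ and reals }c_i\text{ with }\sum_ic_i=0.\tag{1}$$

If $d$ is an $L_p$ distance with $1\le p\le2$, then $d$ and $d^p$ are of negative type. Euclidean distances are $L_p$ distances for every $p\geq 1$.

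The *cut cone* on $X$ consists of the nonnegative combinations of the functions $|1_B(x)-1_B(x')|$ with $B\subseteq X$. It is closed, and it contains the ultrametrics, the tree metrics, and the indicator of being separated by a given partition. Each of its elements is the $p$th power of an $L_p$ distance for every $p\ge1$, and so is of negative type.

## 3 Axioms and flat clustering methods

A *marked network* is a triple $a=(N,x,x')$, and we write $\rho(a)=\rho_N(x,x')$. We write $a\to b$ if some dissimilarity-reducing map takes the marks of $a$, in order, to the marks of $b$. Put $e_t=(\Delta(t,t),0,1)$.

> *(A1) Axiom of Value.* $\rho(\Delta(\alpha,\beta),0,1)=\max(\alpha,\beta)$.
>
> *(A2) Axiom of Transformation.* If $a\to b$, then $\rho(a)\ge\rho(b)$.

A distance method satisfying both is *admissible*. We also use two variants of (A1) from Carlsson et al. (2016a), and the scale preservation property of Carlsson et al. (2021).

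> *(A1″) Alternative Axiom of Value.* $\rho(\Delta(\alpha,\beta),0,1)=\min(\alpha,\beta)$.
>
> *(A1‴) Agnostic Axiom of Value.* $\min(\alpha,\beta)\le\rho(\Delta(\alpha,\beta),0,1)\le\max(\alpha,\beta)$.
>
> *(A3) Scale preservation.* $\rho_{\lambda N}=\lambda\rho_N$ for all $\lambda>0$.

Given (A2), axiom (A1‴) is equivalent to $\rho(e_t)=t$ for all $t$. Axiom (A2) also forces invariance under relabeling, so we may restrict to node sets $\{1,\dots,n\}$ whenever we form a set of methods.

Following Carlsson and Mémoli (2013), a *flat method* $C$ assigns a partition to every network, in such a way that dissimilarity-reducing maps send each block into a block. It *joins* $(N,x,x')$ if $x$ and $x'$ share a block, and *separates* it otherwise. Let $\mathcal S(a)$ be the set of flat methods that separate $a$. For example, if a hierarchical clustering method $H$ satisfies (A2), its *cut* $H_t$, which joins $a$ when $u^H(a)\le t$, is a flat method.

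Two constructions will be used repeatedly. First, call nodes $y,y'$ of a network $Y$ *$a$-adjacent* if $a\to(Y,y,y')$ or $a\to(Y,y',y)$. Let $C_a$ partition every network into the connected components of this relation. This is the construction behind the representable methods of Carlsson and Mémoli (2013) and Mémoli and Pinto (2020).

Second, the *product* of finitely many networks is the Cartesian product of their node sets, with the maximum of the coordinate dissimilarities. Products of marked networks are marked coordinatewise, and the empty product has one node.

**Lemma 1.** *(i) $C_a$ is a flat method, and $\mathcal S(b)\subseteq\mathcal S(a)$ if and only if $C_a$ joins $b$. (ii) $\mathcal S(a_1\times\dots\times a_m)=\mathcal S(a_1)\cup\dots\cup\mathcal S(a_m)$.*

*Proof.* Dissimilarity-reducing maps preserve $a$-adjacency, so $C_a$ is a flat method. It joins $a$, and hence joins $b$ if $\mathcal S(b)\subseteq\mathcal S(a)$. Conversely, a flat method that joins $a$ joins all $a$-adjacent pairs, and hence everything that $C_a$ joins. This proves (i).

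The projections of a product are dissimilarity reducing, so a method that joins the product joins each factor. The inclusion of a factor, with the other coordinates held fixed, is also dissimilarity reducing. A method that joins each factor therefore joins the product, since one mark can be moved to the other one coordinate at a time. ∎

Applying (ii) to cuts shows that every hierarchical clustering method satisfying (A2) obeys

$$u^H(a\times b)=\max\big(u^H(a),u^H(b)\big).\tag{2}$$

## 4 Chaining without the strong triangle inequality

The property of the output that matters is a metric form of the independence property of model theory (Shelah 1971).

**Definition 1.** A distance method $\rho$ is *wild* if there are $0\le s<t$ with the following property. For every $m$ and every $E\subseteq\{1,\dots,m\}^2$, some network $N$ has nodes $v_1,\dots,v_m,w_1,\dots,w_m$ such that $\rho_N(v_i,w_j)$ equals $s$ for $(i,j)\in E$ and $t$ otherwise. A method that is not wild is *tame*.

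**Proposition 1.** *Methods of negative type are tame, and so are $L_p$ methods for every $1\le p<\infty$.*

This is closely related to the stability of $L_p$ proved by Krivine and Maurey (1981). A direct proof is given in the Appendix.

**Theorem 1.** *Let $\rho$ be a tame distance method satisfying (A2). If $\mathcal S(b)\subseteq\mathcal S(a)$, then $\rho(b)\le\rho(a)$.*

By Lemma 1, the theorem says that the ends of a chain of copies of $a$ are no farther apart than the marks of $a$, however long the chain is. In particular, a tame method assigns the same distance to two pairs that no flat method distinguishes. The reason is that, if lengthening a chain changed the output, chains of two lengths could be assembled to display any bipartite pattern.

## 5 Extremal distances

Theorem 1 extends Theorems 4, 6 and 7 of Carlsson et al. (2016a) from ultrametrics to all tame outputs.

**Theorem 2.** *Let $\rho$ be a tame distance method satisfying (A2).*

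1. *Under (A1), $u^{\mathrm{NR}}\le\rho\le u^{\mathrm R}$.*
2. *Under (A1″), $\rho=u^{\mathrm U}$.*
3. *Under (A1‴), $u^{\mathrm U}\le\rho\le u^{\mathrm R}$.*

*Proof.* Fix $b=(N,x,x')$ with $x\ne x'$. Each of the three value axioms gives $\rho(e_t)=t$.

The lower bounds follow from the cut argument of Carlsson et al. (2016a), which needs no tameness. Let $\delta=u^{\mathrm U}(b)$ and $B=\{z:\hat A^*(x,z)<\delta\}$. Then $x'\notin B$, and all dissimilarities between $B$ and its complement are at least $\delta$. Collapsing these two sets gives $b\to e_\delta$, so $\rho(b)\ge u^{\mathrm U}(b)$.

Next let $\delta=u^{\mathrm{NR}}(b)$. By symmetry assume $\delta=A^*(x,x')$, and take $B=\{z:A^*(x,z)<\delta\}$. Collapsing now gives $b\to(\Delta(\delta,\operatorname{sep}(N)),0,1)$, so (A1) yields $\rho(b)\ge\delta$.

For the upper bounds, let $\delta=u^{\mathrm R}(b)$. Consecutive nodes of an optimal chain are $e_\delta$-adjacent, so Lemma 1 and Theorem 1 give $\rho(b)\le\rho(e_\delta)=\delta$. Finally, let $\delta=u^{\mathrm U}(b)$ and $a=(\Delta(\delta,\max A),0,1)$. Consecutive nodes of an optimal unilateral chain are $a$-adjacent, so (A1″) gives $\rho(b)\le\rho(a)=\delta$. ∎

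Tameness cannot be omitted. The shortest path metric of $\bar A$ is admissible and exceeds $u^{\mathrm R}$ on three equally spaced points of a line. Since every finite metric embeds in $L_\infty$, the condition $p<\infty$ is also necessary.

### 5.1 Embeddings of symmetric networks

**Corollary 1.** *Let $\rho$ be a tame method satisfying (A2) that is defined only on symmetric networks, or only on finite metric spaces. Then*

$$\rho_N(x,x')=g\big(u^{\mathrm{SL}}_N(x,x')\big)\qquad(x\ne x'),$$

*where $g(t)=\rho(e_t)$ is nondecreasing. Under the Axiom of Value, $\rho$ is single linkage.*

*Proof.* Extend $\rho$ to all networks by first replacing $A$ with $\bar A$ or, in the metric case, with the shortest path metric of $\bar A$. The extension is tame and satisfies (A2). For $b=(N,x,x')$ with $N$ symmetric and $\delta=u^{\mathrm{SL}}(b)>0$, the preceding proof shows that $b\to e_\delta$ and that $C_{e_\delta}$ joins $b$. Hence $\rho(b)=\rho(e_\delta)$. ∎

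Thus the characterization of single linkage by Carlsson and Mémoli (2010) holds among all $L_p$ embeddings. The corollary also implies the nonexistence of projections onto $\ell_1$ metrics or tree metrics, since a projection would have to fix three equally spaced points of a line. Neither idempotency nor contraction is needed for the classification.

## 6 Embeddings as averages of clustering methods

On asymmetric networks the bounds of Theorem 2 leave room for new methods, because admissible ultrametrics can be averaged. Carlsson et al. (2016b) form such averages and then apply single linkage to restore the strong triangle inequality. We show that, for outputs of negative type, averaging is the only source of new methods.

Let $\mathcal C$ be the set of flat methods other than the one that always returns a single block. Give it the $\sigma$-algebra generated by the sets $\mathcal S(a)$.

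**Theorem 3.** *A distance method $\rho$ is of negative type and satisfies (A2) if and only if there is a measure $\mu$ on $\mathcal C$ such that*

$$\rho(a)=\mu\big(\mathcal S(a)\big)\qquad\text{for every marked network }a.\tag{3}$$

*The measure $\mu$ is unique.*

A single measure serves for all networks. One consequence is that every output lies in the cut cone, so squared Euclidean distances that satisfy (A2) automatically obey the triangle inequality.

The theorem also describes similarity kernels. Suppose that a method returns positive semidefinite matrices $K_N$ with unit diagonal and entries in $[0,1]$, and that these entries never decrease under dissimilarity-reducing maps. Then $1-K$ satisfies (1) and (A2), and its measure has total mass $\sup_t(1-K(e_t))\le1$. Putting the remaining mass on the single-block method shows that $K_N(x,x')$ is the probability that a random flat method joins $x$ and $x'$.

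### 6.1 Scale preserving methods

Scale preservation assembles the flat methods in (3) into dendrograms. Let $\mathfrak H$ be the set of hierarchical clustering methods satisfying (A1‴), (A2) and (A3), with the $\sigma$-algebra generated by the evaluations $H\mapsto u^H(a)$.

**Theorem 4.** *A distance method $\rho$ is of negative type and satisfies (A1‴), (A2) and (A3) if and only if*

$$\rho=\int_{\mathfrak H}u^H\,d\pi(H)$$

*for a probability measure $\pi$ on $\mathfrak H$. This measure is unique. Moreover, $\rho$ is admissible if and only if $\pi$-almost every $H$ is admissible.*

**Corollary 2.** *Let $1\le p\le2$. The scale preserving admissible $L_p$ methods are exactly the means*

$$\rho=\Big(\int (u^H)^p\,d\pi(H)\Big)^{1/p},\tag{4}$$

*where $\pi$ is a probability measure on the scale preserving admissible hierarchical clustering methods. The method $\rho$ determines $\pi$.*

*Proof.* If $\rho$ has the form (4), then $\rho_N^p$ lies in the cut cone, because powers of ultrametrics are ultrametrics. So $\rho$ is an $L_p$ method, and it inherits the axioms.

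Conversely, for any method put $\rho'_{(X,A)}=(\rho_{(X,A^{1/p})})^p$. This invertible operation preserves each axiom and restricts to a bimeasurable bijection of $\mathfrak H$. If $\rho$ is an $L_p$ method, then $\rho'$ is of negative type. Apply Theorem 4 to $\rho'$ and invert the operation. ∎

**Corollary 3.** *The scale preserving admissible methods of negative type form a convex set. Its extreme points are exactly the scale preserving admissible hierarchical clustering methods.*

*Proof.* The correspondence between $\rho$ and $\pi$ is an affine bijection. A probability measure is extreme exactly when it takes only the values $0$ and $1$. In that case each $u^H(a)$ equals $\rho(a)$ almost surely, so every $\rho_N$ is an ultrametric. Conversely, a hierarchical clustering method corresponds to a point mass. ∎

The strong triangle inequality is thus equivalent to the requirement that a method in this set not be a mixture of two others.

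### 6.2 Necessity of the hypotheses

For $s\le t$, let $T(s,t)$ be a directed triangle with forward dissimilarities $s$ and backward dissimilarities $t$, marked at two consecutive nodes. On this network $u^{\mathrm{NR}}=s$ and $u^{\mathrm R}=t$.

*Corollary 2 fails for every $p>2$.* Define $\rho$ by $2\rho^2=(u^{\mathrm{NR}})^2+(u^{\mathrm R})^2$. This is a scale preserving admissible Euclidean method, and hence an $L_p$ method. Take $a=T(2,2)$, $b=T(1,3)$ and $c=T(1,2)$. Since $a\to c$ and $b\to c$, equation (2) shows that every mean (4) satisfies

$$\rho(a\times b)^p+\rho(c)^p\le\rho(a)^p+\rho(b)^p.$$

For our $\rho$ this reads $13^{p/2}+5^{p/2}\le8^{p/2}+10^{p/2}$. Since $13+5=8+10$, strict convexity makes it false for $p>2$.

*Theorem 4 fails without (A3).* The method $\rho=\min(u^{\mathrm{NR}},1)+\max(u^{\mathrm R}-1,0)$ is admissible and has outputs in the cut cone. For $a=T(1/2,2)$ we have $\rho(a)=3/2$ and $\rho(a\times e_1)=2$. Suppose $\rho$ were an average of admissible hierarchical clustering methods, scale preserving or not. By (2), the quantity $\max(u^H(a),1)$ would have mean $2$. Since $u^H(a)\le u^{\mathrm R}(a)=2$, this forces $u^H(a)=2$ almost surely, contradicting $\rho(a)=3/2$.

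## 7 Alternative output requirements

### 7.1 Embeddings with distortion

If outputs need only be close to negative type, the upper bound of Theorem 2 loses exactly the permitted factor. The lower bounds are unaffected.

**Proposition 2.** *Let $\rho$ satisfy (A1‴) and (A2), and let $D\ge1$. Suppose that for each $N$ there is a function $\sigma_N$ of negative type with $\rho_N/D\le\sigma_N\le\rho_N$. Then $\rho\le D\,u^{\mathrm R}$. The constant $D$ is optimal, even for admissible methods.*

No compatibility between the functions $\sigma_N$ is required. The proof uses expanders, as in Linial, London and Rabinovich (1995).

### 7.2 Randomized clustering

A *randomized method* assigns to each network the law of a random ultrametric $u_N$. Its expectation, if finite, is of negative type. So if (A1) and (A2) hold in expectation, the expected ultrametric lies between $u^{\mathrm{NR}}$ and $u^{\mathrm R}$. If (A3) also holds in expectation, it equals the expected output of a lottery over deterministic admissible methods. A stronger form of (A2) gives the same conclusion for the entire law.

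> *(A2s) Stochastic Axiom of Transformation.* For each dissimilarity-reducing map $\phi:N\to N'$, there is a coupling under which $u_N(x,x')\ge u_{N'}(\phi(x),\phi(x'))$ for all $x,x'$ almost surely.

**Theorem 5.** *If a randomized method satisfies (A2s) and satisfies (A1) almost surely, then there is a random admissible hierarchical clustering method $H$ such that, for every $N$, the ultrametrics $u^H_N$ and $u_N$ have the same law.*

The couplings in (A2s) may differ from map to map, and for general partially ordered families such couplings cannot be realized simultaneously (Fill and Machida 2001). Theorem 5 is analogous to the decomposition of strategyproof random voting rules by Gibbard (1977).

## 8 Conclusions

We removed the assumption of ultrametric outputs from the axiomatic theory of clustering in asymmetric networks. The extremal and uniqueness theorems remain true for all tame outputs, including embeddings in $L_p$ for finite $p$. For outputs of negative type, the Axiom of Transformation alone makes a method a unique integral of flat clustering methods. With the Axiom of Value and scale preservation, hierarchical clustering methods are the extreme points and all other methods are their averages. For $p>2$ the bounds hold but the representation by $p$-means does not, and we leave the classification in that range open.

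## 9 Appendix: Proofs

**Proof of Proposition 1.** Raising all outputs to a positive power does not affect tameness. By Section 2.1 it therefore suffices to treat $L_p$ methods with $p\ge2$.

Let $m\geq 2$ be a power of two. Let $h$ be the Kronecker product of a Hadamard matrix of order $m/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has entries $\pm1$, zero row and column sums, and operator norm $\sqrt{2m}$. Writing $\mathbb E$ for the average over $i,j\le m$, we get

$$\big|\mathbb E\,h_{ij}1_I(i)1_J(j)\big|\le\sqrt{2/m}\qquad\text{for all index sets }I,J.\tag{5}$$

**Claim 1.** *For every $\varepsilon>0$ and all large $m$, all reals $\xi_i,\eta_j$ satisfy*

$$\big|\mathbb E\,h_{ij}|\xi_i-\eta_j|^p\big|\le\varepsilon\big(\mathbb E|\xi_i|^p+\mathbb E|\eta_j|^p\big).$$

*Proof.* By homogeneity assume $\mathbb E|\xi_i|^p+\mathbb E|\eta_j|^p=1$. Since the row and column sums of $h$ vanish, we may replace $|\xi-\eta|^p$ by $K(\xi,\eta)=|\xi-\eta|^p-|\xi|^p-|\eta|^p$. The mean value theorem gives

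$$|K(\xi,\eta)|\le c\big(|\xi|^{p-1}|\eta|+|\xi||\eta|^{p-1}\big),\qquad c=p2^{p-1}+1.$$

For $R\ge1$, the averages of $|\xi_i|^{p-1}1_{|\xi_i|>R}$ and $|\xi_i|1_{|\xi_i|>R}$ are at most $1/R$, while those of $|\eta_j|$ and $|\eta_j|^{p-1}$ are at most $1$. The same holds with $\xi$ and $\eta$ exchanged. So the pairs outside $[-R,R]^2$ contribute at most $4c/R$. Fix $R$ so that this is at most $\varepsilon/3$.

On $[-R,R]^2$, approximate $K$ within $\varepsilon/3$ by a function that is constant on the cells of a fixed finite grid. By (5), this function contributes $O(m^{-1/2})$, uniformly in $\xi$ and $\eta$. ∎

Suppose that an $L_p$ method is wild. Choose points with $\|v_i-w_j\|_p=t$ where $h_{ij}=1$ and $\|v_i-w_j\|_p=s$ elsewhere. Translate so that $w_1=0$, which makes all norms at most $2t$. Applying Claim 1 pointwise and integrating gives $(t^p-s^p)/2\le2\varepsilon(2t)^p$. This is false for small $\varepsilon$. ∎

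**Proof of Theorem 1.** Write $a=(N,x,x')$ and $b=(Y,y,y')$. By Lemma 1, a chain of $a$-adjacent nodes links $y$ to $y'$. If $x=x'$, then $y=y'$ and there is nothing to prove. Assume $x\ne x'$, and let $M$ bound all dissimilarities of $N$ and $Y$.

Let $G$ be a simple bipartite graph with a left side and a right side. Form a network $G[a]$ by replacing every edge with a copy of $N$, identifying $x$ with the left end and $x'$ with the right end. Distinct nodes that lie in no common copy receive dissimilarity $M$. This is well defined because two copies share at most one node.

A map from $G[a]$ to a network with dissimilarities at most $M$ is dissimilarity reducing whenever its restriction to each copy is. In particular, a graph homomorphism $G\to G'$ that preserves sides induces a dissimilarity-reducing map $G[a]\to G'[a]$.

For odd $l$, let $P_l$ be the path $0,1,\dots,l$ with its even vertices on the left. Put $z_l=(P_l[a],0,l)$ and $g(l)=\rho(z_l)$, so that $g(1)=\rho(a)$.

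**Claim 2.** *If $G$ is connected, and a left vertex $v$ and a right vertex $w$ are at graph distance $l$, then $\rho(G[a],v,w)=g(l)$.*

*Proof.* A shortest path gives $z_l\to(G[a],v,w)$. For the reverse direction, consider a vertex at distance $j$ from $v$. Send it to $j$ if $j\le l$, and otherwise to whichever of $l-1$ and $l$ has the parity of $j$. Adjacent vertices have distances from $v$ that differ by exactly one, so this is a side-preserving homomorphism $G\to P_l$. Apply (A2) in both directions. ∎

**Claim 3.** *$g(l+2)=g(l)$ for every odd $l$.*

*Proof.* Given $E\subseteq\{1,\dots,m\}^2$, take left vertices $v_i$ and right vertices $w_j$. Connect each $v_i$ to each $w_j$ by a path with its own new interior vertices, of length $l$ if $(i,j)\in E$ and $l+2$ otherwise. Any other path from $v_i$ to $w_j$ traverses at least three of these, so it has length at least $3l\ge l+2$.

By Claim 2, the output distance between $v_i$ and $w_j$ is $g(l)$ on $E$ and $g(l+2)$ off $E$. If these two values differed, $\rho$ would be wild. ∎

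Return to the chain from $y$ to $y'$. Each link is the image of $a$ in the forward or the backward direction. A link between two equal nodes is an image in both directions, by a constant map. After repeating nodes, we may therefore assume that the chain has odd length $l$ and that its directions alternate, starting forward.

The maps for the individual links then combine to give $z_l\to b$. By (A2) and Claim 3, $\rho(b)\le g(l)=g(1)=\rho(a)$. ∎

**Proof of Theorem 3.** Suppose that (3) holds. Then (A2) follows because $a\to b$ implies $\mathcal S(b)\subseteq\mathcal S(a)$. Grouping the flat methods by the partition they assign to $N$ shows that $\rho_N$ lies in the cut cone.

Conversely, let $\rho$ be of negative type and satisfy (A2). Fix marked networks $a_i=(N_i,x_i,x_i')$ for $i\in[m]=\{1,\dots,m\}$. For $I\subseteq[m]$, put $a_I=\prod_{i\in I}a_i$ and $F(I)=\rho(a_I)$. By Proposition 1, Theorem 1 and Lemma 1,

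$$\mathcal S(b)=\bigcup_{i\in I}\mathcal S(a_i)\quad\Longrightarrow\quad\rho(b)=F(I).\tag{6}$$

Since $F(\emptyset)=0$, Möbius inversion gives unique real numbers $w(J)$, indexed by the nonempty $J\subseteq[m]$, such that

$$F(I)=\sum_{J:\,J\cap I\ne\emptyset}w(J)\qquad\text{for all }I\subseteq[m].\tag{7}$$

Indeed, (7) is equivalent to $\sum_{\emptyset\ne J\subseteq U}w(J)=F([m])-F([m]\setminus U)$ for all $U\subseteq[m]$.

**Claim 4.** *Every $w(J)$ is nonnegative.*

*Proof.* Fix $n$. Form the product network that has one factor $N_i$ for each triple $(I,r,i)$ with $I\subseteq[m]$, $r\in[n]$ and $i\in I$. Let $z_{I,r}$ be the node that takes the second mark in the factors $(I,r,i)$ with $i\in I$, and the first mark in every other factor.

For $(I,r)\ne(I',r')$, Lemma 1(ii) shows that a flat method separates $z_{I,r}$ from $z_{I',r'}$ exactly when it separates some $a_i$ with $i\in I\cup I'$. By (6), the output distance between these nodes is $F(I\cup I')$.

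Let $(c_I)$ be real numbers with sum zero. Applying (1) with coefficient $c_I/n$ at $z_{I,r}$ gives

$$\sum_{I,I'}c_Ic_{I'}F(I\cup I')-\frac1n\sum_Ic_I^2F(I)\le0.$$

Let $n\to\infty$ and substitute (7). A set $J$ misses $I\cup I'$ exactly when it misses both $I$ and $I'$, so we obtain

$$\sum_{J\ne\emptyset}w(J)\Big(\sum_{I:\,I\cap J=\emptyset}c_I\Big)^2\ge0.\tag{8}$$

Given a nonempty $J_0$, let $U=[m]\setminus J_0$. Take $c_I=(-1)^{|I\setminus U|}$ for $I\supseteq U$, and $c_I=0$ otherwise. These coefficients sum to zero, and the inner sum in (8) is $1$ for $J=J_0$ and $0$ for every other $J$. Hence $w(J_0)\ge0$. ∎

The passage from (7) and (8) to nonnegative weights is the finite case of a classical fact about negative definite functions on idempotent semigroups (Choquet 1954; Berg, Christensen and Ressel 1984). The product network is what supplies its hypothesis here.

For nonempty $J\subseteq[m]$, let $Q_J$ be the set of flat methods that separate $a_i$ for $i\in J$ and join $a_i$ for $i\notin J$.

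**Claim 5.** *If $Q_J$ is empty, then $w(J)=0$.*

*Proof.* Let $U=[m]\setminus J$. The flat method $C_{a_U}$ joins $a_i$ for all $i\in U$. It does not belong to $Q_J$, so it also joins some $a_j$ with $j\in J$. Lemma 1 gives $\mathcal S(a_j)\subseteq\mathcal S(a_U)$, and then (6) gives $F(U\cup\{j\})=F(U)$. By (7),

$$0=F(U\cup\{j\})-F(U)=\sum_{J':\,j\in J'\subseteq J}w(J').$$

All terms are nonnegative, and $w(J)$ is one of them. ∎

Let $\mathcal R$ be the ring of sets generated by all the $\mathcal S(a)$. Each of its members is a disjoint union of sets $Q_J$ for some finite family. Define $\mu(Q_J)=w(J)$ and extend additively. Claim 5 makes this well defined for a fixed family.

Adding a marked network $a_{m+1}$ splits $Q_J$ into $Q'_J$ and $Q'_{J\cup\{m+1\}}$. Uniqueness in (7) gives $w(J)=w'(J)+w'(J\cup\{m+1\})$, so the definition does not depend on the family. Thus $\mu$ is a nonnegative, finitely additive function on $\mathcal R$ that satisfies (3).

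Identify a flat method with the $\{0,1\}$-valued function that records which marked networks it separates. Each defining condition of a flat method involves at most three values of this function. The flat methods therefore form a closed, and hence compact, subset of a product of two-point spaces. Every member of $\mathcal R$ is compact and open in this subset, so $\mu$ is countably additive on $\mathcal R$.

A flat method that joins $e_k$ for every positive integer $k$ joins every marked network. Hence $\mathcal C=\bigcup_k\mathcal S(e_k)$, and $\mu$ is $\sigma$-finite. By Carathéodory's theorem it extends uniquely to a measure on $\mathcal C$.

Finally, for any measure satisfying (3), Lemma 1(ii) shows that the masses of the sets $Q_J$ solve (7). Such a measure agrees with $\mu$ on $\mathcal R$, and therefore everywhere. ∎

**Proof of Theorem 4.** An average over $\mathfrak H$ has outputs in the cut cone and inherits (A1‴), (A2) and (A3). For the converse, let $\mu$ be the measure of Theorem 3. We split it into a scale and a dendrogram, as in the spectral representation of max-stable laws (de Haan 1984).

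For $C\in\mathcal C$ define

$$r_C(a)=\inf\{\lambda>0:\ C\text{ joins }\lambda^{-1}a\}\in[0,\infty].$$

The set on the right is closed upward. It follows that $r_C$ is symmetric and satisfies the strong triangle inequality, (A2) and (A3).

The set $\{C:r_C(a)>\lambda\}$ is the increasing union of the sets $\mathcal S(\nu^{-1}a)$ as $\nu$ decreases to $\lambda$ through the rationals. It is therefore measurable, and (A3) gives

$$\mu\{C:r_C(a)>\lambda\}=\rho(a)/\lambda.\tag{9}$$

Put $k(C)=r_C(e_1)$. This is positive because $C$ separates some $e_t$. By (9) it is finite outside a null set, which we discard.

Define $H_C$ by $u^{H_C}=r_C/k(C)$, so that $u^{H_C}(e_t)=t$. If $a=(N,x,x')$ has distinct marks, then $e_{\max A}\to a\to e_{\operatorname{sep}(N)}$, so $u^{H_C}(a)$ is finite and positive. Thus $H_C\in\mathfrak H$, and the map $C\mapsto H_C$ is measurable. Set

$$\pi(B)=\mu\{C:\ H_C\in B,\ k(C)>1\}.\tag{10}$$

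By (9), $\pi(\mathfrak H)=\rho(e_1)=1$.

Let $\lambda C$ be the flat method that joins $a$ when $C$ joins $\lambda a$. Then $k(\lambda C)=\lambda k(C)$ and $H_{\lambda C}=H_C$. The image of $\mu$ under $C\mapsto\lambda C$ gives $\mathcal S(a)$ the mass $\rho(\lambda a)=\lambda\rho(a)$. By uniqueness in Theorem 3, this image is $\lambda\mu$. Evaluating it on the set in (10) yields

$$\mu\{C:\ H_C\in B,\ 1/k(C)<\lambda\}=\lambda\,\pi(B).$$

So the map $C\mapsto(H_C,1/k(C))$ sends $\mu$ to the product of $\pi$ with Lebesgue measure on $(0,\infty)$. Using (9) with $\lambda=1$,

$$\rho(a)=\mu\{C:\ u^{H_C}(a)>1/k(C)\}=\int u^H(a)\,d\pi(H).$$

For uniqueness, suppose that $\pi'$ also represents $\rho$. The image of $\pi'\otimes dt$ under the map $(H,t)\mapsto H_t$ satisfies (3), so it equals $\mu$. For $C=H_t$ we have $r_C=u^H/t$, and hence $k(C)=1/t$ and $H_C=H$. Equation (10) now gives $\pi=\pi'$.

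Lastly, every $H\in\mathfrak H$ satisfies $u^H(\Delta(\alpha,\beta),0,1)\le\max(\alpha,\beta)$. Equality therefore holds on average exactly when it holds almost surely. By (A2), equality for all rational $\alpha,\beta$ implies equality for all $\alpha,\beta$. So the admissible methods form a measurable subset of $\mathfrak H$, and it has full measure exactly when $\rho$ is admissible. ∎

**Proof of Proposition 2.** Let $b=(N,x,x')$ have distinct marks, let $\delta=u^{\mathrm R}(b)$, and choose an optimal reciprocal chain $x_0,\dots,x_l$.

Fix $\varepsilon\in(0,1)$. For some degree $d$, there are arbitrarily large connected $d$-regular graphs whose second largest adjacency eigenvalue is at most $\varepsilon d$ (Lubotzky, Phillips and Sarnak 1988). On such a graph, the variational characterization of this eigenvalue shows that every squared Euclidean distance $\sigma$ satisfies

$$\operatorname{avg}_{\text{edges}}\sigma\ \ge\ (1-\varepsilon)\operatorname{avg}_{\text{ordered pairs}}\sigma.\tag{11}$$

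Make the graph into a network $W$ with dissimilarity $\delta$ along edges and $\max A$ between other distinct nodes. Each edge is an image of $e_\delta$, so $\sigma_W\le\delta$ on edges.

If $v$ and $w$ are at graph distance at least $l$, the map $z\mapsto x_{\min(\operatorname{dist}(v,z),l)}$ gives $(W,v,w)\to b$. Hence $\sigma_W(v,w)\ge\rho(b)/D$. The proportion of such pairs tends to one as the graph grows, so (11) gives $(1-\varepsilon)\rho(b)\le D\delta$. Let $\varepsilon\to0$.

For optimality, let $\rho$ be the minimum of $Du^{\mathrm R}$ and the shortest path metric of $\bar A$. This method is admissible, and $\sigma=u^{\mathrm R}$ meets the hypothesis. On the points $0,1,\dots,n$ of the line with $n\ge D$, the endpoints have $\rho=D$ and $u^{\mathrm R}=1$. ∎

**Proof of Theorem 5.** For distinct marks we have $e_{\max A}\to(N,x,x')\to e_{\operatorname{sep}(N)}$. So $u_N$ lies almost surely in the compact set $K_N$ of ultrametrics with off-diagonal values in $[\operatorname{sep}(N),\max A]$.

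Fix a finite family of networks. Let $W$ be the disjoint union of two copies of each member, with dissimilarity $M$ between different copies, where $M$ bounds all dissimilarities in the family.

The inclusion of a copy of $N$ in $W$ is dissimilarity reducing. So is the retraction that collapses the rest of $W$ to one node of that copy. By (A2s), the restriction of $u_W$ to the copy both dominates and is dominated by $u_N$. The two have equal expectations, so they coincide almost surely under either coupling, and thus have the same law.

Now let $\phi$ be a dissimilarity-reducing map from one of the copies to a different one. Extend it by the identity to a map $\psi:W\to W$, which is dissimilarity reducing. For $x,x'$ in the first copy, $\psi$ sends both $(x,x')$ and $(\phi(x),\phi(x'))$ to the latter pair. Hence (A2s) gives

$$\mathbb E\min\big(u_W(x,x'),\,u_W(\phi(x),\phi(x'))\big)\ \ge\ \mathbb E\,u_W(\phi(x),\phi(x')).$$

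It follows that $u_W(x,x')\ge u_W(\phi(x),\phi(x'))$ almost surely.

Taking identity maps in both directions shows that the two copies of each member carry the same ultrametric. We have thus coupled the outputs on the family so that (A2) holds almost surely for the finitely many maps between its members, including self-maps.

Fill in all other coordinates with $u^{\mathrm R}$, to obtain a Radon probability measure on the compact space $\prod_NK_N$. Take a weak-* cluster point of these measures as the finite family increases. It has the prescribed marginals. Each instance of (A1) or (A2) defines a closed set of measure one, which therefore contains the support of the limit measure. The support has full measure, and it consists of admissible hierarchical clustering methods. ∎

## References

Berg C, Christensen JPR, Ressel P (1984) *Harmonic Analysis on Semigroups*. Springer.

Carlsson G, Mémoli F (2010) Characterization, stability and convergence of hierarchical clustering methods. *J Mach Learn Res* 11.

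Carlsson G, Mémoli F (2013) Classifying clustering schemes. *Found Comput Math* 13.

Carlsson G, Mémoli F, Ribeiro A, Segarra S (2016a) Hierarchical clustering of asymmetric networks. arXiv:1607.06294.

Carlsson G, Mémoli F, Ribeiro A, Segarra S (2016b) Admissible hierarchical clustering methods and algorithms for asymmetric networks. arXiv:1607.06335.

Carlsson G, Mémoli F, Segarra S (2021) Robust hierarchical clustering for directed networks: an axiomatic approach. arXiv:2108.07247.

Choquet G (1954) Theory of capacities. *Ann Inst Fourier* 5.

Culbertson J, Guralnik DP, Stiller PF (2018) Functorial hierarchical clustering with overlaps. *Discrete Appl Math* 236. arXiv:1609.02513.

de Haan L (1984) A spectral representation for max-stable processes. *Ann Probab* 12.

Deza MM, Laurent M (1997) *Geometry of Cuts and Metrics*. Springer.

Fill JA, Machida M (2001) Stochastic monotonicity and realizable monotonicity. *Ann Probab* 29.

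Gibbard A (1977) Manipulation of schemes that mix voting with chance. *Econometrica* 45.

Kleinberg J (2002) An impossibility theorem for clustering. *Adv Neural Inf Process Syst* 15.

Krivine JL, Maurey B (1981) Espaces de Banach stables. *Israel J Math* 39.

Linial N, London E, Rabinovich Y (1995) The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.

Lubotzky A, Phillips R, Sarnak P (1988) Ramanujan graphs. *Combinatorica* 8.

Mémoli F, Pinto GVF (2020) Motivic clustering schemes for directed graphs. arXiv:2001.00278.

Schoenberg IJ (1938) Metric spaces and positive definite functions. *Trans Amer Math Soc* 44.

Shelah S (1971) Stability, the f.c.p., and superstability. *Ann Math Logic* 3.

Shiebler D (2020) Functorial manifold learning. arXiv:2011.07435.
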